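# WaveKV: Asymptotically Optimal Range Counts and Range Means on Key-Value Data with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A basic query on key-value data asks how many users hold a key with a value in a given range, and what the mean of those values is. Under local differential privacy (LDP), the two-phase mechanism PrivKVM\* answers it for ranges fixed before collection. If all ranges over $B$ values must be supported, its variance grows linearly in $B$. Hierarchical methods reach order $\ln^2B$. This paper determines the optimal constant. Fix $\epsilon$, let $B\to\infty$, and suppose that each of $n\ge sB^2\ln B$ users holds at most $s$ of $d$ keys, where $s=d$ (no restriction) or $s=1$. Over all interactive protocols, the least worst-case mean square error of a range frequency is $(2+o(1))\,s\ln^2B/(\pi^2n\sinh^2(\epsilon/2))$. For the normalized mean of a range with frequency at least $B^{-1/2}$, it is half as large. A new mechanism, WaveKV, attains both values in two phases. We also determine both constants for one-round protocols. They are strictly larger for every $\epsilon$, by a factor that tends to $3/2$ as $\epsilon$ grows.

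**Index Terms**—Key-value data, local differential privacy, range query, mean estimation, minimax risk, interactivity.

## 1 Introduction

Services learn about their users from key-value records, and LDP lets them do so without seeing any record in the clear. The ranges that an analyst cares about are often unknown when the data are collected, as two examples show.

- **Device monitoring.** Keys are sensors and values are readings. The readings that indicate a fault may be identified only afterwards.
- **Usage analysis.** Keys are applications and values are session lengths. Different teams divide the same sessions into different buckets.

Ye et al. [1] formalized such tasks as multi-bucket aggregation queries and proposed PrivKVM\*. Their main accuracy results, Theorems 6.2 and 6.5 of [1], give the variance of a bucket count and an approximate variance of a bucket mean. The buckets must be announced in advance. There is also no lower bound, so it is unclear how small these variances can be and whether a second phase is needed.

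We answer both questions for protocols that support every range. Let $\mathcal V=s\ln^2B/(\pi^2n)$. For fixed $\epsilon$, $B\to\infty$, $n\ge sB^2\ln B$ and $s\in\{1,d\}$, the minimax errors defined in Section 3.3 are $1+o(1)$ times the following values.

| Protocols | Range frequency | Normalized range mean |
|---|---|---|
| One round | $2\mathcal V/\kappa_2$ | $\mathcal V/\kappa_1$ |
| Two phases, or any interaction | $2\mathcal V/\kappa_0$ | $\mathcal V/\kappa_0$ |

Here $\kappa_0=\sinh^2(\epsilon/2)$. The constants $\kappa_1$ and $\kappa_2$ are min-max values of explicit rational functions of two variables, and $\frac23\kappa_0\le\kappa_1\le\kappa_2<\kappa_0$. In this regime, we make three contributions.

- We design WaveKV, which attains each entry of the table with one report per user. Its counts are exactly unbiased.
- We prove the matching lower bounds. The one-round bounds rest on a third-moment inequality, which shows that a report about many keys is no better than a report about one.
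- We obtain the exact value of interaction. A second phase always lowers the leading constant, and further phases never do.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 describes existing solutions. Section 5 presents WaveKV, and Section 6 proves its guarantees and the lower bounds. Section 7 compares the results, and Section 8 concludes.

## 2 Related Work

Key-value collection under LDP began with PrivKV [2], followed by PCKV [3] and PrivKVM\* [1]. Zhou et al. [4] and Wang et al. [5] showed that the squared error for $s$-sparse inputs scales linearly in $s$. These two works do not treat ranges of values.

For a single value per user, Cormode et al. [6] answer every range with variance $O(\ln^2B/(n\epsilon^2))$. Edmonds et al. [7] prove a non-interactive lower bound for threshold queries. The closest result is that of Liu, Chang and Hu [8]. They show that the integrated squared error of a smooth distribution function has minimax order $\ln^2n/n$, with or without interaction. Our theorem gives the constants for the worst range, covers many keys and range means, and exhibits a gap that orders of magnitude cannot detect. For a single quantile, Aamand et al. [9] prove that adaptivity improves the order itself.

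Several of our ingredients are known. The constant $\kappa_0$ governs optimal frequency estimation [10], and the factor $(\ln B)/\pi$ appears in central continual counting [11]. Favoring an arc of a circle follows the Wheel mechanism [12] and resembles the Square Wave mechanism [13]. Rejection sampling of seeds is used in [14], and adaptive partitions of the value domain in [15]. The use of Fisher information for LDP lower bounds follows [16]. Lemma 6.4 is in the spirit of the Friedgut–Kalai–Naor theorem [17], but does not rely on it.

## 3 Preliminaries and Problem Definition

Throughout, $\Gamma=e^\epsilon$, $D=\Gamma-1$, $L=\ln B$ and $\mathbb T=\mathbb R/\mathbb Z$.

### 3.1 Local Differential Privacy

In a protocol, user $i$ computes her messages from her data $S_i$, her own coins, public coins and earlier messages. She may speak many times [18].

**Definition 1.** A protocol satisfies $\epsilon$-LDP if changing one user's data changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. It is *one-round* if no message depends on another user's message.

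Grouping factors by sender, the density of a transcript $z$ with respect to a suitable measure is $\prod_iw_i(S_i,z)$, where $1\le w_i\le\Gamma$. Any random variable $w\in[1,\Gamma]$ with mean $W$ satisfies

$$\frac{\operatorname{Var}w}{W^2}\le\frac{(\Gamma-W)(W-1)}{W^2}\le\frac{D^2}{4\Gamma}=\kappa_0.\tag{1}$$

### 3.2 Two Analytical Tools

**Conjugate functions** [19]. The conjugate of a bounded function $f$ on a circle of length $T$ is

$$\tilde f(y)=\frac1T\,\mathrm{p.v.}\!\int f(z)\cot\frac{\pi(y-z)}T\,dz.$$

Conjugation sends cosines to sines. The function $f+i\tilde f$ has no negative frequencies and has all moments. Hence $\mathbb E(f+i\tilde f)^r=(\mathbb Ef)^r$ under the uniform law, and $r=1,2,3$ give

$$\mathbb E\tilde f=0,\qquad \mathbb E\tilde f^2=\operatorname{Var}f,\qquad 3\,\mathbb E[f\tilde f^2]=\mathbb Ef^3-(\mathbb Ef)^3.\tag{2}$$

**The van Trees inequality** [20]. Let the coordinates of $\theta$ be independent with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Let $z$ have a smooth likelihood with Fisher information $\mathcal I_u(\theta)$ in direction $u$. For bounded $Z(\theta,z)$ that is affine in $\theta$, integration by parts and Cauchy–Schwarz give

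$$\mathbb EZ^2\ge\frac{(\mathbb E\,\partial_uZ)^2}{\mathbb E\,\mathcal I_u+\pi^2\|u\|_2^2/a^2}.\tag{3}$$

We call the last term in the denominator the *prior information*.

### 3.3 Problem Definition

There are $n$ users and $d$ keys. Values lie on an equally spaced grid, labeled $1,\dots,B$. Each $S_i$ contains at most $s$ pairs $\langle k,v\rangle$ with distinct keys. The case $s=d$ places no limit on the number of pairs, as in [1].

For a key $k$ and a range $R=[\alpha,\beta]$, let $\phi$ be the fraction of users who hold $k$ with a value in $R$. Let $\Psi$ be the mean of those values. The count in [1] is $n\phi$. From one transcript, the collector must produce estimates $\hat\phi$ and $\hat\Psi$ for every $(k,R)$. This answers every multi-bucket aggregation query. We use two risks.

- **Count risk** is the supremum of $\mathbb E(\hat\phi-\phi)^2$ over datasets, keys and ranges.
- **Mean risk** is the supremum of $\phi^2\,\mathbb E(\hat\Psi-\Psi)^2/(\beta-\alpha)^2$ over datasets, keys and ranges with $\alpha<\beta$ and $\phi\ge B^{-1/2}$.

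The normalization removes the unit of the values and the usual factor $1/\phi^2$ of a ratio estimate. Estimators may be biased and nonlinear.

## 4 Existing Range Aggregation with LDP

### 4.1 PrivKVM\*

In PrivKVM\* [1], a user samples a key, rounds its value to a bucket boundary, and perturbs the key and the value. A second phase repeats this on popular keys. Supporting all ranges requires one bucket per value. For large $B$ the mechanism then uses unary encoding, which adds independent noise to each bucket. A range covering half of the domain therefore has variance linear in $B$.

### 4.2 Hierarchical Methods

In the methods of [6], a user samples one of $O(L)$ levels of a tree and reports her node privately. A range is assembled from $O(L)$ nodes, each estimated from a $1/O(L)$ fraction of the users. This gives the order $L^2$, but does not identify the best constant.

## 5 WaveKV

### 5.1 Key Idea

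A step function is a superposition of dilations of one odd wave, with equal weight on each logarithmic scale. Each user therefore draws a log-uniform frequency and reports a noisy phase of her value. For spread-out data, the best decoder is the conjugate of the noise profile.

If many users have values next to an end of the queried range, their phases align and the variance of this decoder rises. A one-round protocol has to hedge against this at every location. A two-phase protocol can find the crowded values first and separate them.

### 5.2 Wave Perturbation Primitive

For each key, the collector publishes a partition of $\{1,\dots,B\}$ into intervals. In one round, the partition is a single interval. The collector also publishes a law for $q\in(0,1)$ on at most two points, and constants $N\ge1\ge y_0>0$. Put $\lambda_0=y_0/(2B)$ and

$$\nu=\mathbf 1_{[\lambda_0,2N]}(\lambda)\frac{d\lambda}\lambda+2\delta_{\lambda_0/2}.$$

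The total mass of $\nu$ is $\Lambda=L+O(1)$.

If $s=d$, a user first samples a uniform key, reveals it, and discards her pairs on other keys. The collector weights her contribution by $d$ for that key and by zero for the others. In this case set $s_0=1$ and $A=d$. Otherwise set $s_0=s$ and $A=1$.

**Algorithm 1: Wave perturbation of a set $S$ with $|S|\le s_0$**

1. Independently draw $q$, $\lambda\sim\nu/\Lambda$, and a uniform offset $o\in[0,1)$.
2. For a key $k$, an interval $J$ and a real $x$, define the *cell* $(k,J,\lfloor\lambda x/N+o\rfloor)$. Number the cells by distinct integers $\iota$. A pair $\langle k,v\rangle$ lies in the cell given by $x=v$ and $J\ni v$.
3. A seed $a\in\mathbb T^{s_0+2}$ gives cell $\iota$ the phase $Y_\iota=\sum_{r=0}^{s_0+1}a_r\iota^r$. A pair in that cell is *marked* if $Y_\iota-\lambda v\in[-q/2,q/2]$ modulo 1.
4. Let $w(a)=\Gamma$ if some pair is marked, and $w(a)=\Gamma-D(1-q)^{s_0-|S|}$ otherwise.
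5. Draw uniform seeds, accepting each with probability $w(a)/\Gamma$. Return $(q,\lambda,o,a)$ for the first accepted seed.

The *profile* of the primitive is the even, mean-zero function

$$h(y)=\frac{D(1-q)^{s_0-1}}W\big(\mathbf 1\{|y|\le q/2\}-q\big),\qquad W=\Gamma-D(1-q)^{s_0}.$$

### 5.3 Collector-Side Aggregation

A *decoder* is a step function $\psi(y,y')$ on a finite grid of $\mathbb T^2$, odd in $y$ and even in $y'$. It may depend on $q$, and all integrals involving $h$ or $\psi$ include the average over $q$. Let $\bar\psi(y)=\int\psi(y,y')dy'$ for each $q$. The convolution $\bar\psi*h$ is odd, continuous and piecewise linear. Choose $y_0$ so that it is linear on $[0,y_0]$, and put

$$Q(y)=(1-|y|/N)_+\,(\bar\psi*h)(y),\qquad c=\int_0^NQ(y)\frac{dy}y.$$

A *cut* is a half-integer. For the queried key, an interval $J$ and a cut $x$, let $y_{J,x}=\lambda x-Y_\iota$, where $\iota$ is the corresponding cell.

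**Additive estimator.** Suppose $\psi$ depends only on $y$. Let $g$ be affine on $R$, and let $\ell=\beta-\alpha+1$. For each $J$ that meets $R$, define $g_J$ on the integers as follows.

- On $J\cap R$, it equals $g$.
- Beyond an end of $J\cap R$ that is also the corresponding end of $J$, it goes linearly to zero in $\ell$ steps.
- Elsewhere it is zero.

A report contributes

$$\xi[g]=\frac\Lambda{2c}\sum_J\sum_x\big(g_J(x-\tfrac12)-g_J(x+\tfrac12)\big)\,\psi(y_{J,x}).\tag{4}$$

Averaging $\xi[1]$ over users gives $\hat\phi$. Averaging $\xi[v]$, dividing by $\hat\phi$ and clipping to $R$ gives $\hat\Psi$. We set $\hat\Psi=\alpha$ if $\hat\phi\le0$.

An end of $R$ is *exposed* if the adjacent value outside $R$ lies in the same interval. Only exposed ends produce jumps in the functions $g_J$.

**Paired estimator.** For one-round counts, let $y$ and $y'$ belong to the cuts $\alpha-\frac12$ and $\beta+\frac12$. Put $\Delta(y,y')=\psi(y',y)-\psi(y,y')$. A report contributes

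$$\xi=\frac\Lambda{2c}\begin{cases}\Delta(y,y')&\text{if the two cuts lie in different cells,}\\ \bar\psi(y')-\bar\psi(y)&\text{otherwise.}\end{cases}\tag{5}$$

### 5.4 The One-Round Constants

Here $s_0=1$, so $W=1+Dq$. Let $b_1\sim\mathrm{Bernoulli}((1+q)/3)$ and $b_2\sim\mathrm{Bernoulli}(q)$ be independent. For $j\in\{1,2\}$, put $K=\sum_{a\le j}b_a$ and $\kappa(q)=D^2q(1-q)/W^2$. Define

$$I_j(q,m)=\kappa(q)\,\mathbb E\frac W{W+mD(K-jq)},\qquad \kappa_j=\min_{0\le m\le1/j}\ \max_{0\le q\le1}I_j(q,m).\tag{6}$$

The parameter $m$ is the fraction of users placed at each of $j$ ends of the range. The function $\kappa(q)$ increases strictly up to $q_0=1/(\Gamma+1)$, where it has its unique maximum $\kappa_0$.

**Lemma 5.1.** We have $\frac23\kappa_0\le\kappa_1\le\kappa_2<\kappa_0$, and $\kappa_j/\kappa_0\to\frac23$ as $\epsilon\to\infty$. A minimizer $m_j$ in (6) is positive, and $\mu=m_jD$ satisfies

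$$\mu^2+4(j+\tfrac13)\mu\le4\Gamma.\tag{7}$$

Moreover, there is a law of $q$ on at most two maximizers of $I_j(\cdot,m_j)$ such that

$$\mathbb E\,\partial_mI_j(q,m_j)\le0,\qquad(1-jm_j)\,\mathbb E\,\partial_mI_j(q,m_j)=0.\tag{8}$$

PROOF. Write $\mu=mD$ and $\tau_K=W+\mu(K-jq)=(1-jm)W+m(j+DK)$.

*Comparison of the constants.* Jensen's inequality gives $I_2\ge I_1$. For $j=1$ we have $q\tau_1+(1-q)\tau_0=W$, so Cauchy–Schwarz gives

$$\frac{I_1(q_0,m)}{\kappa_0}\ge\frac{\big(\sqrt{\Gamma+2}+\sqrt{\Gamma(2\Gamma+1)}\big)^2}{3(\Gamma+1)^2}\ge\frac23.$$

Each $I_j$ is convex in $m$. By Danskin's theorem [21], the left and right derivatives of $\max_qI_j$ are the least and greatest values of $\partial_mI_j$ over the maximizers. At $m=0$ the only maximizer is $q_0<\frac12$, and there $\mathbb E(K-jq)=(1-2q)/3>0$. The right derivative is thus negative, so $\kappa_j<\kappa_0$ and $m_j>0$. The same derivative formula at $m_j$ gives (8).

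For the limit, take $m=\Gamma^{-1/2}$. We always have $\tau_K\ge(1-jm)W$, and $\tau_K\ge\sqrt\Gamma$ when $b_1=1$. If $W\le\Gamma^{1/4}$, then $\mathbb E[W/\tau_K]\le\frac23+o(1)$. Otherwise $\kappa(q)\le\Gamma/W=o(\kappa_0)$.

*Every maximizer has $q\ge q_0$.* Let $p_a=\Pr[b_a=1]$ and $p_a'=dp_a/dq$. The derivative of $\mathbb E[W/\tau_K]$ in $q$ is

$$\mu\sum_{a\le j}\mathbb E\Big[\frac{1-p_a}{\tau^2}+\frac{p_a\Gamma}{\tau_+^2}-\frac{p_a'W}{\tau\tau_+}\Big],$$

where $\tau$ is $\tau_K$ with $b_a$ set to 0, and $\tau_+=\tau+\mu$. Let $q\le q_0$. The term $a=1$ is nonnegative by AM–GM, because $2\sqrt{\Gamma p_1(1-p_1)}\ge2\sqrt2/3>W/3$. The term $a=2$ equals

$$\Big(\frac1\tau-\frac1{\tau_+}\Big)\Big(\frac{1-q}\tau-\frac{q\Gamma}{\tau_+}\Big)\ge0.$$

Hence $I_j$ increases strictly on $[0,q_0]$, and maximizers have $W\ge2\Gamma/(\Gamma+1)$.

*Proof of (7).* At $m_j$, choose a maximizer $q$ with $\partial_mI_j\le0$. Convexity gives $\kappa(q)\ge\kappa_j\ge\frac23\kappa_0$, that is, $W^2\le6\Gamma q(1-q)$. Also

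$$0\le\mathbb E\frac{K-jq}{\tau_K^2}<\frac{1-2q}{3W^2},$$

so $q<\frac12$. Separate the term $K=0$, and use $\tau_K\ge\tau_1$ in the other terms. Since $\tau_0\le W$, we obtain

$$\Big(1+\frac\mu W\Big)^2\le\frac{\tau_1^2}{\tau_0^2}\le1+\frac{1-2q}{3jq\Pr[K=0]}.$$

For $j=1$ the right side is $\frac{1-q^2}{q(2-q)}\le\frac1{2q(1-q)}$, so $(W+\mu)^2\le3\Gamma$. For $j=2$ it is at most $1+\frac1{4q(1-q)}$, so $\mu^2+2W\mu\le\frac32\Gamma$.

Note that $\Gamma\ge1+j\mu$, which implies (7) when $\mu\le1$. Suppose $\mu>1$.

- If $j=1$, then $W>\frac43$. Hence $4\Gamma\ge\frac43(\mu+\frac43)^2=\mu^2+\frac{16}3\mu+\frac13(\mu-\frac83)^2$.
- If $j=2$, then $W>\frac32$. Hence $4\Gamma\ge\frac83\mu^2+8\mu\ge\mu^2+\frac{28}3\mu$. □

### 5.5 Overall Algorithm

Each variant uses a decoder that approximates a target $\psi^*$ in mean square.

**Algorithm 2: WaveKV**

*One round, for means.* Draw $q$ from the law in Lemma 5.1 with $j=1$. Use (4) with $\psi^*=\tilde h/(1+m_1h)$.

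*One round, for counts.* Draw $q$ from the law with $j=2$. Use (5) with $\psi^*(y,y')=\tilde h(y)/(1+m_2h(y)+m_2h(y'))$.

*Two phases, for both.* Let $(1-q)^{s_0}=\Gamma/(\Gamma+1)$ and $\psi^*=\tilde h$. Fix a small $\zeta>0$ with $1/\zeta$ an integer.

1. A random set of $\lceil n/L\rceil$ users runs Algorithm 1 with one interval per key. The collector estimates all prefix frequencies by (4).
2. For each key and each $1\le r\le1/\zeta$, let $t_r$ be the first value whose estimated prefix frequency is at least $r\zeta$, if there is one. Publish the partition into the singletons $\{t_r\}$ and the remaining gaps.
3. The other users run Algorithm 1 with these partitions. Apply (4) to their reports.

## 6 Privacy and Accuracy Analysis

We analyze the primitive first and WaveKV next. We then prove the lower bounds and combine the results.

### 6.1 Analysis of the Primitive

**Theorem 6.1.** WaveKV satisfies $\epsilon$-LDP. In Algorithm 1, given $(q,\lambda,o)$, the phases of any two distinct cells of one key are independent. A phase has density $1+h(\cdot-\lambda v)$ if its cell contains the user's pair $\langle k,v\rangle$, and is uniform otherwise.

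PROOF. An integer Vandermonde matrix of full row rank maps the uniform law on a torus to the uniform law. Under a uniform seed, any $s_0+2$ phases are therefore independent and uniform. Consequently $\mathbb Ew=\Gamma-D(1-q)^{s_0}=W$ for every $S$, and the accepted seed has density $w/W$. Privacy follows because $1\le w\le\Gamma$ and each user reports once.

For the second claim, consider the two cells together with the user's cells. At most one of her cells belongs to the given key. Integrating $w/W$ over the phases of her other cells leaves the stated density. □

**Theorem 6.2.** Fix $s_0$, the law of $q$, a decoder, $N$ with $c>0$, and a bound on the number of intervals per key. A user's weighted contribution (4) has mean $g(v)$ if she holds $\langle k,v\rangle$ with $v\in R$, and mean zero otherwise. The same holds for (5) with $g=1$. If $|g|\le1$ on $R$, the second moments are at most

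$$A\Big(\frac\Lambda{2c}\Big)^2\Big[\sum_{e\text{ exposed}}g(e)^2\Big(\int\psi^2+\chi_e\Big(\int\psi^2h\Big)_+\Big)+O(1/L)\Big],\tag{9}$$

$$A\Big(\frac\Lambda{2c}\Big)^2\Big[\iint\Delta^2+\Big(\iint\Delta^2h(y)\Big)_++O(1/L)\Big],\tag{10}$$

respectively. Here $\chi_e$ indicates that she holds $k$ with a value in the interval containing $e$. The error terms are uniform in the data and the query.

PROOF. Key sampling preserves means and multiplies second moments by $A$, so we may ignore it.

*Means.* Suppose the user holds $\langle k,v\rangle$ with $v\in J$. A cut $x$ shares her cell with probability $(1-\lambda|x-v|/N)_+$. Theorem 6.1 gives

$$\mathbb E[\bar\psi(y_{J,x})\mid\lambda]=Q(\lambda(x-v)).$$

For any other user this expectation is zero. On $[0,y_0]$, the function $Q(y)$ is a multiple of $y(1-y/N)$. Hence $\int_0^tQ(y)\,dy/y=2Q(t/2)$ for $t\le y_0$. The atom of $\nu$ thus replaces the missing low frequencies exactly:

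$$\int Q(\lambda u)\,\nu(d\lambda)=c\operatorname{sign}(u)\qquad\text{for }\tfrac12\le|u|\le2B.$$

So $\frac\Lambda{2c}\bar\psi(y_{J,x})$ has mean $\frac12\operatorname{sign}(x-v)$, and (4) telescopes to $g_J(v)$. In (5), when the cells differ, the two phases are independent and at least one is uniform. Then $\Delta(y,y')$ has the same mean as $\bar\psi(y')-\bar\psi(y)$.

*Second moments.* Call a function of $\lambda$ *negligible* if it is $O(\min\{\lambda t,(\lambda t)^{-1/2}\})$ for some $t>0$. Its average under $\nu/\Lambda$ is $O(1/L)$, uniformly in $t$.

Two cuts at distance $t$, taken with the same $J$, lie in different cells with probability at most $\lambda t/N$. Within one cell, their decoder values differ with probability $O(\lambda t)$. This holds because $\bar\psi$ is a step function and the phase density is bounded.

For each $J$, the coefficients in (4) sum to zero and lie in a window of length $3\ell$. They are $O(1/\ell)$, except for the jumps of size $|g(e)|$ at exposed ends. If $\lambda\ell\le N$, the sum in (4) therefore has second moment $O(\lambda\ell)$, which is negligible.

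Let $\lambda\ell>N$. Products of terms from different cells have mean zero, and a cell contains $O(1/\lambda)$ cuts. The terms other than the jumps thus have total second moment $O(1/(\lambda\ell))$. Their cross term with the jumps is $O((\lambda\ell)^{-1/2})$. Both are negligible.

The jumps lie in different cells. At a jump cut $x$, the second moment of $\psi$ is $\int\psi^2$, unless the user's pair shares its cell. In that case $\lambda|x-v|\le N$, and we add

$$\int\psi^2(y)\,h(y-\lambda(x-v))\,dy=\int\psi^2h+O(\lambda|x-v|).$$

The last error is negligible, which proves (9).

For (10), the same-cell case contributes $O(\lambda\ell)\mathbf 1\{\lambda\ell\le N\}$. In the other case, the user's pair lies in at most one of the two cells. The preceding calculation then applies to the symmetric function $\Delta^2$. □

### 6.2 Analysis of WaveKV

**Theorem 6.3.** Fix $\epsilon,\delta>0$ and let $s\in\{1,d\}$. There are parameters such that, for all large $B$ and all $n\ge sB^2L$:

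1. The two-phase variant has count risk at most $(1+\delta)2\mathcal V/\kappa_0$ and mean risk at most $(1+\delta)\mathcal V/\kappa_0$.
2. The one-round count variant has count risk at most $(1+\delta)2\mathcal V/\kappa_2$.
3. The one-round mean variant has mean risk at most $(1+\delta)\mathcal V/\kappa_1$.

For fixed $1<s<d$, item 1 holds with $\kappa_0$ replaced by $\kappa_0\ln2$. All count estimates are unbiased.

PROOF. *Decoders.* The sine series of $\bar\psi*h$ converges absolutely, and its coefficients sum to $\int\bar\psi\tilde h$. For integers $r\ge1$, the integrals $\int_0^N(1-y/N)\sin(2\pi ry)\,dy/y$ are uniformly bounded and tend to $\pi/2$. Hence $2c\to\pi\int\bar\psi\tilde h$ as $N\to\infty$.

This limit and the integrals in (9) and (10) are continuous in $\psi$ in mean square. At an arbitrarily small relative loss, we may evaluate them at $\psi^*$. We fix the decoder first and then $N$, and finally let $B$ grow.

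For $s_0=1$, identity (2) shows that the arc $|y|\le q/2$ carries a fraction $(1+q)/3$ of $\int\tilde h^2$. For each $q$, therefore,

$$I_1(q,m)=\int\frac{\tilde h^2}{1+mh},\qquad I_2(q,m)=\iint\frac{\tilde h(y)^2}{1+mh(y)+mh(y')}.$$

*One round.* For $j=1$ we get

$$\int\psi^*\tilde h=\int\psi^{*2}(1+m_1h)=\kappa_1,\qquad\int\psi^{*2}h=-\mathbb E\,\partial_mI_1.$$

By (8), $\int\psi^{*2}+(\int\psi^{*2}h)_+=\kappa_1$. Up to the small losses, the average of $\xi[g]$ has variance at most $(g(\alpha)^2+g(\beta)^2)\mathcal V/\kappa_1$.

For $j=2$, cross terms vanish by oddness, and

$$\int\bar\psi^*\tilde h=\kappa_2,\qquad\iint\Delta^2(1+2m_2h(y))=2\kappa_2,\qquad\iint\Delta^2h(y)=-\mathbb E\,\partial_mI_2.$$

By (8), the bracket in (10) is $2\kappa_2+O(1/L)$. This proves item 2.

*Two phases.* The choice of $q$ gives

$$\int h^2=\kappa_0\Gamma\big((1+1/\Gamma)^{1/s_0}-1\big).$$

This equals $\kappa_0$ for $s_0=1$ and is always at least $\kappa_0\ln2/s_0$.

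Fix a key. A first-phase prefix estimate differs from the prefix frequency among second-phase users by $O(sL^3/n)$ in mean square. By Chebyshev's inequality and a union bound, all $B$ differences are at most $\zeta$ with probability $1-o(1)$. On this event every gap has frequency at most $3\zeta$. An exposed end lies in a gap, so the average of $\chi_e$ is at most $3\zeta$. Off the event we use $\chi_e\le1$.

Given the first phase, the estimate is unbiased for the second-phase users. Their average is unbiased for the full average. By Hoeffding's bound for sampling without replacement [22], its second and fourth central moments are $O(1/n)$ and $O(1/n^2)$. For small $\zeta$, formula (9) now bounds the variance by $(g(\alpha)^2+g(\beta)^2)\mathcal V/\kappa_0$, up to the small losses. For $1<s<d$, the constant is $\kappa_0\ln2$ instead. Taking $g=1$ gives the count bound.

*Means.* Take $g(v)=(v-\Psi)/(\beta-\alpha)$. Its true average is zero, and $g(\alpha)^2+g(\beta)^2\le1$. Let $\hat g$ be its estimate, and fix a small $\eta>0$. If $|\hat\phi-\phi|\le\eta\phi$, linearity of (4) gives

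$$\frac{\phi\,|\hat\Psi-\Psi|}{\beta-\alpha}\le\frac{|\hat g|}{1-\eta}.$$

Otherwise the left side is at most $\phi$. The contributions are conditionally independent and bounded by $O(sL)$, so $\mathbb E(\hat\phi-\phi)^4=O(\mathcal V^2)$. The second case thus adds $O(\mathcal V^2/\phi^2)=O(\mathcal V^2B)=o(\mathcal V)$ to the risk. □

### 6.3 Analysis of Arbitrary Protocols

A report may depend on all keys of a user. Second moments of its one-key marginals are controlled by orthogonality. For one-round protocols, we also need to control third moments.

**Lemma 6.4.** Let $f\in[0,1]$ be a function of independent variables $y_1,\dots,y_s$. Put $q=\mathbb Ef$ and $f_k=\mathbb E[f\mid y_k]$. If $\omega-1\ge q/3+\sqrt{q(1-q)}$, then

$$\sum_k\big(\mathbb E(\omega-f_k)^3-(\omega-q)^3\big)\le3q(1-q)\Big(\omega-\frac{1+q}3\Big).$$

PROOF. Let $F=q+\sum_k(f_k-q)$. It is the orthogonal projection of $f$ onto sums of one-variable functions, so $\sigma^2=\operatorname{Var}F\le q(1-q)$.

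Second and third central moments add over independent terms. The left side is therefore $\mathbb E(\omega-F)^3-(\omega-q)^3$. The right side is $(1-q)\omega^3+q(\omega-1)^3-(\omega-q)^3$. With $C=3(\omega-1)$, the claim becomes

$$\mathbb E[F(1-F)(C+2-F)]\ge0.$$

Subtract $(f-F)((2C+3)F-C-2)$, which has mean zero. The integrand becomes

$$(1-f)F^2(C+F)+f(1-F)^2(C+2+F)\ \ge\ CF_-^2-F_-^3,$$

where $F_-=\max(-F,0)$. It remains to show that

$$\mathbb EF_-^3\le(q+3\sigma)\,\mathbb EF_-^2.\tag{11}$$

We may assume $\sigma>0$. Let $x_0=-q$ and $x_k=x_{k-1}+t_k$, where $t_k=q-f_k\le q$. This is a martingale ending at $-F$. For $p=2,3$, define

$$H_p(x,t)=(x+t)_+^p-x_+^p-p\,x_+^{p-1}t.$$

Then $\mathbb EF_-^p=\sum_k\mathbb EH_p(x_{k-1},t_k)$ and $0\le H_2\le t^2$. For $t\le q$ we have $H_3\le(3x_++q)H_2$, by three cases.

- If $t\le0$, compare second derivatives on $[x+t,x]$.
- If $t>0$ and $x\ge0$, then $H_3=(3x+t)H_2$.
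- If $t>0$ and $x<0$, then $H_3=(x+t)_+H_2$.

Now use $2x_+\le\sigma+x_+^2/\sigma$ and the independence of the increments:

$$\mathbb EF_-^3\le\Big(q+\frac{3\sigma}2\Big)\mathbb EF_-^2+\frac3{2\sigma}\sum_k\mathbb E(x_{k-1})_+^2\,\mathbb Et_k^2.$$

Jensen's inequality gives $\mathbb E(x_{k-1})_+^2\le\mathbb EF_-^2$, and $\sum_k\mathbb Et_k^2=\sigma^2$. This proves (11). □

Let $\Omega$ be a finite union of circles of equal length, with the uniform law. Conjugates on $\Omega$ are taken circle by circle.

**Lemma 6.5.** Let $f:\Omega^s\to[0,1]$ have mean $q$ and marginals $f_k$, and put $W=1+Dq$. Let $j\in\{1,2\}$, $0<m<m_j$ and $\mu=mD$. Let $X_1,X_2$ be independent and uniform on $\Omega^s$. Set $V_k=\tilde f_k(X_{1,k})$ if $j=1$, and $V_k=\tilde f_k(X_{1,k})-\tilde f_k(X_{2,k})$ if $j=2$. Then

$$\sum_k\mathbb E\frac{D^2V_k^2}{W\big(W+\mu\sum_{a\le j}(f(X_a)-q)\big)}\le j\,I_j(q,m).$$

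PROOF. For $j=2$, the bracket in the denominator is $p(X_1)+p(X_2)$, where $p=W/2+\mu(f-q)>0$. The kernel $1/(p+p')=\int_0^\infty e^{-tp}e^{-tp'}dt$ is positive semidefinite. The cross term of $V_k^2$ therefore contributes at most zero, and the two squares contribute equally.

By convexity, the reciprocal of the bracket can only grow in expectation if each $f(X_a)$ is replaced by a Bernoulli variable with that conditional mean. Let $\rho_b=\mathbb E[W/\tau_K\mid b_1=b]$ and $\omega=\rho_0/(\rho_0-\rho_1)$. Since $\tilde f_k$ depends on one coordinate, the left side is at most

$$j\frac{D^2}{W^2}(\rho_0-\rho_1)\sum_k\mathbb E\big[\tilde f_k^2(\omega-f_k)\big].\tag{12}$$

Apply (2) to $\omega-f_k>0$ on each circle, and Jensen's inequality across circles. The $k$-th expectation is at most $\frac13(\mathbb E(\omega-f_k)^3-(\omega-q)^3)$.

Next, $\rho_1/\rho_0\ge\tau_0/\tau_1$, so $\omega-1\ge\tau_0/\mu$. By AM–GM and (7),

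$$\frac{\tau_0}\mu-\frac q3=\frac{(1-q)+(\Gamma-(j+\frac13)\mu)\,q}\mu\ge\sqrt{q(1-q)}.$$

Lemma 6.4 thus bounds (12) by $j\kappa(q)\big(\frac{2-q}3\rho_0+\frac{1+q}3\rho_1\big)=jI_j(q,m)$. □

**Theorem 6.6.** Fix $\epsilon$, and let $B\to\infty$ with $1\le s\le d$ and $n\ge sB^2L$. Let $j=1$ for the mean risk and $j=2$ for the count risk. Every $\epsilon$-LDP protocol has risk at least $(1-o(1))\,j\mathcal V/\kappa_0$. Every one-round $\epsilon$-LDP protocol has risk at least $(1-o(1))\,j\mathcal V/\kappa_j$.

PROOF. All users will hold the keys $1,\dots,s$. We may assume $\hat\phi\in[0,1]$ and $\hat\Psi\in[\alpha,\beta]$.

*Step 1: tests.* Fix a large integer $G$ and let $T=\lfloor B/(G^G+1)\rfloor$. Use only values in the blocks $\{G^rT+1,\dots,G^rT+T\}$, for $1\le r\le G$. View each block as a circle of length $T$, on which its $t$-th value occupies the arc $(t-1,t]$. Let $\Omega$ be the union of these circles, and let $v(y)$ be the value at $y\in\Omega$.

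Define the vector $u_y$ by $\sum_vu_y(v)f(v)=\tilde f(y)$. It is supported on the block of $y$ and sums to zero. Its first $t$ entries in that block sum to

$$U_y(t)=\frac1\pi\ln\left|\frac{\sin(\pi y/T)}{\sin(\pi(y-t)/T)}\right|.$$

Call $y$ *good* if it is at least $1/L$ from every integer and at least $T/L$ from the ends of its block. For good $y$,

$$U_y(\lfloor y\rfloor)=(1+o(1))L/\pi,\qquad\max_t|U_y(t)|=O(L),\qquad\|u_y\|_2=O(\ln L).$$

The last bound holds because the entries next to $y$ are $O(\ln L)$, and the others decay as the reciprocal of their circular distance from $y$.

- A *mean test* is a key $k$ and a good $y$ in a block $r\ge\sqrt G$. Its range is $R=[1,v(y)-1]$ and its direction is $u=u_y$.
- A *count test* is a key $k$ and two good points in different blocks. Call the earlier one $y$ and the later one $y'$. Its range is $R=[v(y),v(y')-1]$ and its direction is $u=u_{y'}-u_y$.

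A uniform key and uniform points form a test with probability $1-O(G^{-1/2})-o(1)$.

*Step 2: from information to risk.* In Steps 3 and 4, records are i.i.d. given a parameter $\theta$. The law $p$ of the value of key $k$ is affine in $\theta$ and has derivative $u$ in the chosen direction. Put

$$Z=\hat\phi-p(R)\qquad\text{or}\qquad Z=\sum_{v\in R}\frac{\hat\Psi-v}{\beta-\alpha}\,p(v).$$

In a mean test, the earlier blocks will have equal mass, bounded below by a positive constant. The part of $R$ in the last block will have at most that mass. Datasets with $\phi<B^{-1/2}$ then have probability $O(1/n)$.

Replacing $p$ by the empirical law changes $Z$ by $O(n^{-1/2})$ in root mean square. For means, this follows by checking $\hat\Psi=\alpha$ and $\hat\Psi=\beta$. Since $1/n=o(\mathcal V)$, it suffices to bound $\mathbb EZ^2$ from below.

For a count test, $-\partial_uZ=\sum_{v\in R}u(v)=(2+o(1))L/\pi$.

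For a mean test, the earlier blocks lie within $2(\beta-\alpha)/G$ of $\alpha$. They carry at least a $1-G^{-1/2}$ share of $p(R)$. The population mean of the range is therefore within $3G^{-1/2}(\beta-\alpha)$ of $\alpha$. Clipping $\hat\Psi$ to this interval cannot increase $Z^2$. After clipping, summation by parts gives

$$-\partial_uZ=\frac{(\beta-\hat\Psi)U_y(\lfloor y\rfloor)-\sum_{t<\lfloor y\rfloor}U_y(t)}{\beta-\alpha}\ge\big(1-O(G^{-1/2})-o(1)\big)\frac L\pi.$$

Suppose the prior information is $o(n/s)$, and some test has $\mathbb E\,\mathcal I_u\le(1+O(G^{-1/2})+o(1))\,jn\bar\kappa/s$ for a constant $\bar\kappa$. Then (3) bounds the risk from below by

$$\big(1-O(G^{-1/2})-o(1)\big)\,j\mathcal V/\bar\kappa.\tag{13}$$

*Step 3: interactive protocols.* Let $\eta=L^{-1/4}$. Give the keys independent values with laws

$$p_k(v)=\frac1{GT}+\theta_k(v)-\bar\theta_k(v),$$

where $\bar\theta_k(v)$ is the average of $\theta_k$ over the block of $v$. Use the prior in (3) with $a=\eta/(2GT)$. Then $p_k\ge(1-\eta)/(GT)$, and the prior information is $O(B^2\sqrt L\ln^2L)=o(n/s)$.

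The likelihood of a transcript is $\prod_iW_i$, where $W_i=\mathbb E_\theta w_i(S,z)$. Each $W_i$ is affine along a direction that changes one key. Differentiating the total probability twice shows that the cross terms of the score have mean zero. Thus

$$\mathcal I_u=\mathbb E\sum_i(\partial_uW_i/W_i)^2.$$

In direction $u_y$ on key $k$, the derivative of $W_i$ is $\tilde w_{i,k}(y)$. Here $w_{i,k}$ is the conditional mean of $w_i$ given the value of $k$. By (2), orthogonality and (1),

$$\sum_k\mathbb E_y\tilde w_{i,k}(y)^2\le\frac{\sum_k\operatorname{Var}_{p_k}w_{i,k}}{1-\eta}\le\frac{\kappa_0W_i^2}{1-\eta}$$

for every $\theta$ and $z$. The bound doubles for the difference at two independent points. So the average of $\mathbb E\,\mathcal I_u$ over uniform keys and points is at most $jn\kappa_0/(s(1-\eta))$. Some test then gives (13) with $\bar\kappa=\kappa_0$.

*Step 4: one-round protocols.* Fix $0<m<m_j$. Draw $X_1,\dots,X_j$ uniformly from $\Omega^s$, and read them as records. For a key $k$, use their $k$-th coordinates as the points of the test. With $P_{\rm unif}$ the uniform law of a record, put

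$$P_\theta=m\sum_{a\le j}\delta_{X_a}+(1-jm)P_{\rm unif}+\theta\,\big(u\otimes\text{uniform on the other keys}\big).$$

The scalar $\theta$ has the prior in (3) with half-width $\eta(1-jm)/(GT\|u\|_\infty)$. Then $P_\theta\ge(1-\eta)P_0$, and the prior information is again $o(n/s)$. In a mean test the atom lies just outside $R$, as Step 2 requires.

Condition on the public coins. Write the density of one user's message as $1+Df(S,z)$, and let $q$ and $W$ be as in Lemma 6.5. They depend on $z$, and $W$ is a probability density that does not depend on the atoms. The information in this message is at most

$$\frac1{1-\eta}\int\frac{D^2V_k^2}{W+mD\sum_{a\le j}(f(X_a,z)-q)}\,dz.$$

By Lemma 6.5, the average of this expression over $k$ and the atoms is at most $j\max_qI_j(q,m)/(s(1-\eta))$. Information adds over users, so some test gives (13) with $\bar\kappa=\max_qI_j(q,m)$.

Finally let $B\to\infty$, then $G\to\infty$ and $m\uparrow m_j$. □

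Theorems 6.3 and 6.6 and Lemma 5.1 together give the main result.

**Theorem 6.7.** Fix $\epsilon>0$. Let $B\to\infty$ and $n\ge sB^2\ln B$, where $s\in\{1,d\}$ and $d$ may vary with $B$. Over all $\epsilon$-LDP protocols, the minimax count risk and mean risk are

$$(1+o(1))\frac{2s\ln^2B}{\pi^2n\sinh^2(\epsilon/2)}\qquad\text{and}\qquad(1+o(1))\frac{s\ln^2B}{\pi^2n\sinh^2(\epsilon/2)}.$$

Two-phase WaveKV attains both simultaneously. Over one-round protocols, the two minimax risks are asymptotically larger by the factors $\kappa_0/\kappa_2$ and $\kappa_0/\kappa_1$, respectively. Both factors lie in $(1,\frac32]$ and tend to $\frac32$ as $\epsilon\to\infty$.

## 7 Analytical Evaluation

The table compares the variance of the worst range frequency for one key and fixed $\epsilon$, under the conditions of Theorem 6.7.

| Method | Variance | Status |
|---|---|---|
| PrivKVM\* [1] with $B$ buckets | of order $B/n$ | suboptimal order |
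| Hierarchical methods [6] | $O(\ln^2B/n)$ | optimal order |
| WaveKV, one round | $(2+o(1))\ln^2B/(\pi^2\kappa_2n)$ | optimal one-round constant |
| WaveKV, two phases | $(2+o(1))\ln^2B/(\pi^2\kappa_0n)$ | optimal constant |

The comparison is asymptotic, and we have not run experiments. Reports are treated as real numbers. The two one-round optima use separate tunings. For fixed $1<s<d$, our bounds determine the interactive risks only within a factor of $1/\ln2<1.45$. The results also concern collections that must support every range. A single range announced in advance needs no logarithmic factor.

## 8 Conclusion

For a fixed privacy budget, a fine value grid and $n\ge sB^2\ln B$ users, we determined the leading constant of the worst-case error of range counts and range means. The result covers users with arbitrarily many pairs and users with at most one. Two phases are necessary and sufficient to reach the optimum, and the cost of using only one round is given exactly by (6). The exact constants for $1<s<d$ and for smaller populations are left for future work.

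## References

[1] Q. Ye, H. Hu, X. Meng, H. Zheng, K. Huang, C. Fang, and J. Shi, "PrivKVM\*: Revisiting key-value statistics estimation with local differential privacy," *IEEE TDSC*, vol. 20, no. 1, pp. 17–35, 2023.

[2] Q. Ye, H. Hu, X. Meng, and H. Zheng, "PrivKV: Key-value data collection with local differential privacy," in *S&P*, 2019.

[3] X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao, "PCKV: Locally differentially private correlated key-value data collection with optimized utility," in *USENIX Security*, 2020.

[4] M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, and E. Shi, "Locally differentially private sparse vector aggregation," in *S&P*, 2022.

[5] S. Wang et al., "Differentially private numerical vector analyses in the local and shuffle model," arXiv:2304.04410, 2023.

[6] G. Cormode, T. Kulkarni, and D. Srivastava, "Answering range queries under local differential privacy," *PVLDB*, vol. 12, no. 10, 2019.

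[7] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[8] Y. Liu, X. Chang, and Q. Hu, "Sharp critical rates for locally private distribution estimation," arXiv:2611.01289, 2026.

[9] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh, "Lightweight protocols for distributed private quantile estimation," arXiv:2502.02990, 2025.

[10] M. Ye and A. Barg, "Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$," arXiv:1810.07283, 2018.

[11] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," in *ICML*, 2023.

[12] S. Wang et al., "Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms," *PVLDB*, vol. 13, no. 8, 2020.

[13] Z. Li, T. Wang, M. Lopuhaä-Zwakenberg, N. Li, and B. Škorić, "Estimating numerical distributions under local differential privacy," in *SIGMOD*, 2020.

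[14] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," in *ICML*, 2021.

[15] L. Du et al., "AHEAD: Adaptive hierarchical decomposition for range query under local differential privacy," in *CCS*, 2021.

[16] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE JSAIT*, vol. 1, no. 3, 2020.

[17] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics*, vol. 29, 2002.

[18] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

[19] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

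[21] J. M. Danskin, "The theory of max-min, with applications," *SIAM Journal on Applied Mathematics*, vol. 14, 1966.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, vol. 58, 1963.
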